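\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dw}{\mathcal{D}}
\newcommand{\Cw}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\Rn}{R^{\mathrm{norm}}_\mu}
\newcommand{\Rs}{R^{\mathrm{score}}_\mu}

\title{Square-root regret in adversarial generalized linear\\ contextual bandits requires a polynomial link}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the $\sqrt{T}$ regret guarantee of Neu and Olkhovskaya for adversarial linear contextual bandits with i.i.d.~contexts extends when the linear loss is passed through a known link function. For $K$ arms, contexts and parameters in the $d$-dimensional unit ball, and binary feedback, we show that the best exponent in a bound $\poly(K,d)\,T^{\kappa}$ is governed by the complex singularities of the link. It is $1/2$ for polynomials, $2/3$ for all other analytic links that extend to the unit disc, strictly between $2/3$ and $3/4$ for the remaining analytic links, and $3/4$ if analyticity fails at an interior point. For the logistic link with parameter norm $S$, the exponent equals $2/3$ if and only if $S\le\pi$, and it approaches $3/4$ at rate $1/S$. When the linear scores are merely bounded and are observed without noise, as in the original model, every non-polynomial link has minimax regret $\widetilde\Theta(\min\{T,\sqrt{K}d^{1/4}T^{3/4}\})$ on horizons polynomial in $d$.
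\end{abstract}

\section{Introduction}
Contextual bandit algorithms are often used where the outcome of a decision is binary: an advertisement is clicked or ignored, a treatment succeeds or fails. The usual model for such outcomes applies a \emph{link function}, such as the logistic function, to a linear score. When the parameters of the score are fixed, this costs little. Regret of order $\sqrt T$ with polynomial dependence on the dimension remains achievable, and the link and the parameter norm have no effect on the exponent of $T$ \citep{FCGS10,FACF20}.

\citet{NO20} showed that, for \emph{linear} losses and i.i.d.~contexts, the parameters need not be fixed. They obtain regret $\widetilde O(\sqrt{KdT})$ against all policies while an adversary changes the parameters in every round. Later work removed their eigenvalue condition \citep{DLWZ23} and the need to know the context distribution \citep{LWZ23}. \citeauthor{NO20} offer two routes beyond linearity. The first treats the nonlinear part as misspecification, which adds a term linear in $T$. The second applies their reduction to richer classes in which the whole loss function can be estimated. \citet{NOV24} followed it for kernel classes, with rates that depend on the eigenvalue decay. Neither route tells us whether the guarantee for linear losses survives a link function, as it does for fixed parameters. We show that it survives only for polynomial links.

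We give two sets of results. The first concerns bounded Euclidean norms and binary feedback, the standard setting for logistic bandits. There we classify links by the best exponent of $T$ that is compatible with polynomial dependence on $K$ and $d$. The exponent never lies strictly between $1/2$ and $2/3$, and never exceeds $3/4$. Within that range it detects singularities of the link that are invisible on the real line. For instance, the probit link has exponent $2/3$ for every bound on the parameter norm, whereas the logistic link leaves $2/3$ precisely when this bound exceeds $\pi$. The second set keeps the noiseless feedback and the bounded scores of \citet{NO20} and changes only the loss assigned to a score. There we find the minimax regret in all three parameters, and it is the same for every non-polynomial link. All our lower bounds use parameters that are i.i.d.~over time.

A different way to handle nonlinear losses is to compete with a restricted policy class, as \textsc{Exp4} does \citep{ACFS02}; see \citet{BH26} for a recent oracle-efficient method. We return to that benchmark in Appendix~\ref{app:comp}. Technically, the closest work concerns two-layer neural networks. \citet{KB17} prove minimax lower bounds for sinusoidal and Hermite activations, and deduce them for step and ramp activations. \citet{SX24} determine metric entropies for powers of the ReLU in fixed dimension. \citet{WL22}, building on the use of spherical harmonics by \citet{Bach17}, express Kolmogorov widths on the sphere through the eigenvalues that also appear below, and contrast smooth with non-smooth activations. Their lower bounds for smooth activations require weight norms that grow polynomially with $d$. Our main technical step is a converse theorem at \emph{constant} norm: a small regret exponent forces the link to continue analytically, to a disc whose radius we identify sharply at exponent $2/3$.

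Section~\ref{sec:prelim} defines the two models and Section~\ref{sec:main} states the results. The proofs are in Section~\ref{sec:analysis}, with two lemmas deferred to the appendix. Section~\ref{sec:disc} describes what remains open.

\paragraph{Notation.} The letters $c,C$ denote positive constants that may change from line to line. They may depend on the link and on fixed auxiliary parameters, but not on $K$, $d$ or $T$. For a function on $[-1,1]$ or on the sphere, $\|\cdot\|_\infty$ is the supremum norm. For a real power series $P(z)=\sum_j b_jz^j$ we write $|P|_1=\sum_j|b_j|$. We use Khintchine's inequality in the form $\E|\sum_j b_j\xi_j|\ge\|b\|_2/\sqrt3$ for independent uniform signs $\xi_j$. The symbol $\pi$ always denotes the number.

\section{Preliminaries}\label{sec:prelim}
A \emph{link} is a non-constant Lipschitz function $\mu:[-1,1]\to(0,1)$. The learner knows $\mu$, the horizon $T$, the number of actions $K\ge2$, a parameter set $\Theta\subseteq\real^d$ and a context distribution $\Dw$ on $\real^d$. Round $t$ proceeds as follows:
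\begin{enumerate}
\item The environment picks $\theta_{t,1},\dots,\theta_{t,K}\in\Theta$, possibly at random and depending on the past.
\item A context $X_t\sim\Dw$ is drawn independently of everything so far and shown to the learner.
\item The learner draws $A_t\sim p_t(\cdot|X_t)$, where $p_t$ is determined by its history.
\item The learner suffers $\ell_t(X_t,A_t)$, where $\ell_t(x,a)=\mu(\ip{x}{\theta_{t,a}})$, and receives feedback.
\end{enumerate}
Following \citet{NO20}, we measure regret against all measurable policies $\phi:\real^d\to[K]$:
\[
R_T=\sup_\phi\ \E\sum_{t=1}^T\bigl(\ell_t(X_t,A_t)-\ell_t(X_t,\phi(X_t))\bigr).
\]
The minimax regret is $\sup_{\Dw}\inf_{\text{learner}}\sup_{\text{environment}}R_T$. We study it in two models.

In the \emph{bounded-norm model}, contexts lie in the Euclidean unit ball and $\Theta$ is that ball. The feedback is a Bernoulli variable with mean $\ell_t(X_t,A_t)$. Other norm bounds can be absorbed into $\mu$. We write $\Rn(K,d,T)$ for the minimax regret.

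In the \emph{bounded-score model}, $\Dw$ has an arbitrary bounded support $\mathcal X$, and $\Theta$ consists of all $\theta$ with $\sup_{x\in\mathcal X}|\ip x\theta|\le1$. The feedback is the exact score $\ip{X_t}{\theta_{t,A_t}}$. For an increasing affine link, this is the protocol of \citet{NO20} up to a change of units. We write $\Rs(K,d,T)$ for the minimax regret.

Let $\mu_\theta(x)=\mu(\ip x\theta)$, and let $f_\nu=\int\mu_\theta\,d\nu(\theta)$ for a probability measure $\nu$ on $\Theta$. Given a learner and an environment, let $\nu_a$ be the average over $t$ of the laws of $\theta_{t,a}$. As in \citet{NO20}, replacing $X_t$ by an independent ghost sample $X_0\sim\Dw$ shows that every fixed policy satisfies
\begin{equation}\label{eq:ghost}
\E\sum_{t=1}^T\ell_t(X_t,\phi(X_t))=T\,\E f_{\nu_{\phi(X_0)}}(X_0).
\end{equation}
For an affine link, the mixture $f_\nu$ depends only on the mean of $\nu$. For a general link it is a two-layer network of unlimited width, and this is the source of the difficulty.

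\section{Main results}\label{sec:main}

\subsection{Bounded norms: the exponent of a link}
Define the \emph{regret exponent} of $\mu$ as
\[
\kappa(\mu)=\inf\bigl\{\kappa:\ \text{there is $C$ with }\Rn(K,d,T)\le C(Kd)^CT^\kappa\text{ for all }K,d,T\bigr\}.
\]
We call $\mu$ \emph{analytic} if it extends holomorphically to a complex neighborhood of $[-1,1]$. Let $\rho(\mu)$ be the supremum of all $r$ such that $\mu$ agrees near $0$ with a function holomorphic on $\{|z|<r\}$, and set $\rho(\mu)=0$ if there is no such $r$.

\begin{theorem}\label{thm:exponent}
If the link $\mu$ is a polynomial, then $\kappa(\mu)=1/2$. Otherwise $2/3\le\kappa(\mu)\le3/4$, and:
\begin{enumerate}
\item[(a)] if $\mu$ is analytic and $\rho(\mu)\ge1$, then $\kappa(\mu)=2/3$;
\item[(b)] if $\mu$ is analytic and $\rho(\mu)<1$, then $2/3<\kappa(\mu)<3/4$;
\item[(c)] if $\mu$ fails to be real-analytic at some point of $(-1,1)$, then $\kappa(\mu)=3/4$.
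\end{enumerate}
The lower bounds already hold for $K=2$ and parameters that are i.i.d.~over time.
\end{theorem}

Case (c) includes clipped linear links, and also infinitely differentiable links that are not analytic. Case (a) includes the probit link at every scale, since the Gaussian distribution function is entire. The logistic function has poles at $\pm i\pi$, which produce a phase transition.

\begin{corollary}\label{cor:logistic}
Let $\mu(z)=1/(1+e^{-Sz})$ with $S>0$. If $S\le\pi$, then $\kappa(\mu)=2/3$. If $S>\pi$, then $\kappa(\mu)>2/3$ and
\[
\frac34-\frac{2\pi}{S}\ \le\ \kappa(\mu)\ \le\ \frac34-\frac{\pi}{8S+4\pi}.
\]
\end{corollary}

The upper bound equals $2/3$ at $S=\pi$, so the exponent is continuous at the transition.

\subsection{Bounded scores: one rate for all non-polynomial links}
In the bounded-score model the learner sees exactly what it would see in the linear problem. Nevertheless, all non-polynomial links are now as hard as the worst Lipschitz link.

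\begin{theorem}\label{thm:score}
For every link and all $K,d,T$,
\[
\Rs(K,d,T)\le C\sqrt{\log(KT)}\,\min\bigl\{T,\sqrt K d^{1/4}T^{3/4}\bigr\}.
\]
If $\mu$ is not a polynomial, then for every integer $q\ge1$ there are $c,d_0>0$ such that, for all $K\ge2$, $d\ge d_0$ and $T\le d^q$,
\[
\Rs(K,d,T)\ge c\,\min\bigl\{T,\sqrt K d^{1/4}T^{3/4}\bigr\}.
\]
The lower bound holds with parameters that are i.i.d.~over time.
\end{theorem}

Taking $q$ large excludes every bound $\poly(K,d)\,T^{3/4-\epsilon}$ with $\epsilon>0$. This applies to links arbitrarily close to an affine one. Some relation between $T$ and $d$ is necessary, as explained in Section~\ref{sec:disc}.

\section{Analysis}\label{sec:analysis}
All upper bounds come from covering the mixtures $f_\nu$ and running \textsc{Exp4}. We use its standard guarantee: given $M$ policies and adaptively chosen losses in $[0,1]$, its expected regret against each of these policies is at most $\sqrt{2KT\log M}$ (\citealp{ACFS02}; \citealp[Section~4.2]{BC12}).

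\begin{lemma}\label{lem:cover}
Fix $\Dw$ in either model. Let $\Cw$ be a finite set of measurable functions such that for all $\nu_1,\dots,\nu_K$ there are $g_1,\dots,g_K\in\Cw$ with $\E\max_a|f_{\nu_a}(X_0)-g_a(X_0)|\le\epsilon$. Then some learner guarantees $R_T\le2\epsilon T+K\sqrt{2T\log|\Cw|}$.
\end{lemma}
\begin{proof}
Run \textsc{Exp4} on the $|\Cw|^K$ policies $x\mapsto\arg\min_ag_a(x)$, feeding it the Bernoulli outcome or $\mu$ of the score. Take the measures $\nu_a$ of the resulting interaction and the corresponding $g_a$. At each $x$, the action minimizing $g_a(x)$ minimizes $f_{\nu_a}(x)$ up to $2\max_a|f_{\nu_a}(x)-g_a(x)|$. By \eqref{eq:ghost}, this policy is within $2\epsilon T$ of every other policy.
\end{proof}

We will also use that the unit ball of a seminorm on an $n$-dimensional space has a $1/T$-net of size at most $(3T)^n$.

\subsection{Proof of Theorem~\ref{thm:exponent}}
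Both directions are organized around the continuous decreasing function
\[
\kappa_\beta=\frac{3+2\beta}{4+4\beta}=\frac34-\frac{\beta}{4+4\beta}\qquad(\beta\ge0),
\]
which satisfies $\kappa_0=3/4$ and $\kappa_{1/2}=2/3$.

\paragraph{Upper bounds.} Let $w_n$ be the Kolmogorov width of the functions $\mu_\theta$ in the worst case over dimensions and context distributions:
\[
w_n=\sup_{d,\Dw}\ \inf_{V\subseteq L_2(\Dw),\ \dim V\le n}\ \sup_{\|\theta\|_2\le1}\mathrm{dist}(\mu_\theta,V).
\]
The next lemma applies Maurey's sampling argument \citep[see][]{Bar93} after a variance reduction, in the spirit of \citet{Mak96}.

\begin{lemma}\label{lem:width}
If $\beta\ge0$ and $w_n\le Cn^{-\beta}$ for all $n\ge1$, then $\kappa(\mu)\le\kappa_\beta$.
\end{lemma}
\begin{proof}
Take $V$ with $\dim V\le n$ and $\mathrm{dist}(\mu_\theta,V)\le Cn^{-\beta}$ for all $\theta$, and let $\Pi$ be the orthogonal projection onto $V$. Given $\nu$, draw $\theta_1,\dots,\theta_n$ independently from $\nu$ and set $\hat f=\frac1n\sum_j\mu_{\theta_j}$. By independence,
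\[
\E\|(I-\Pi)(f_\nu-\hat f)\|^2\le\frac1n\sup_\theta\|(I-\Pi)\mu_\theta\|^2\le Cn^{-1-2\beta}.
\]
For some realization, $f_\nu$ is therefore within $Cn^{-1/2-\beta}$ of $\hat f+v$, where $v=\Pi(f_\nu-\hat f)$ lies in the unit ball of $V$. Round $v$ and each $\theta_j$ to $1/T$-nets, at a cost of $C/T$. The rounded functions belong to a fixed set $\Cw$ with $\log|\Cw|\le n(d+1)\log(3T)$. The expected maximum of $K$ absolute errors is at most $\sqrt K$ times their largest $L_2$ norm, so Lemma~\ref{lem:cover} gives
\[
R_T\le C\sqrt K\bigl(Tn^{-1/2-\beta}+1\bigr)+K\sqrt{2Tn(d+1)\log(3T)}.
\]
Now choose $n=\lceil T^{1/(2+2\beta)}\rceil$.
\end{proof}

To bound $w_n$, we embed power series into a Hilbert space, as \citet{SSS11} do for the sigmoid.

\begin{lemma}\label{lem:series}
For every real power series $P$ with $|P|_1<\infty$, we have $w_n\le\|\mu-P\|_\infty+|P|_1/\sqrt n$.
\end{lemma}
\begin{proof}
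Write $P(z)=\sum_jb_jz^j$. Then $P(\ip x\theta)=\ip{\psi(x)}{\tilde\psi(\theta)}$, where
\[
\psi(x)=\bigl(|b_j|^{1/2}x^{\otimes j}\bigr)_{j\ge0},\qquad\tilde\psi(\theta)=\bigl(\sgn(b_j)|b_j|^{1/2}\theta^{\otimes j}\bigr)_{j\ge0}.
\]
Both vectors have squared norm at most $|P|_1$. The operator $\E[\psi(X_0)\otimes\psi(X_0)]$ thus has trace at most $|P|_1$, and all its eigenvalues after the $n$ largest are at most $|P|_1/n$. Let $V$ be spanned by the functions $\ip{\psi(\cdot)}{e}$, where $e$ ranges over the $n$ leading eigenvectors. Projecting $\tilde\psi(\theta)$ onto these eigenvectors leaves a squared $L_2(\Dw)$ error of at most $|P|_1^2/n$.
\end{proof}

The upper bounds of the theorem now follow case by case. Since $w_n\le1$, every link has $\kappa(\mu)\le3/4$. If $\mu$ is a polynomial of degree $m$, all $f_\nu$ lie in the unit ball of a subspace of $L_2(\Dw)$ of dimension at most $(d+1)^m$. Lemma~\ref{lem:cover} with a $1/T$-net of this ball gives $\kappa(\mu)\le1/2$.

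Suppose that $\mu$ is analytic. Its Chebyshev coefficients are then bounded by $Ce^{-sj}$ for some $s>0$ \citep[Theorem~8.1]{Tre13}. By the three-term recursion, the $j$th Chebyshev polynomial has $|\cdot|_1$-norm at most $3^j$. Truncating at degree $m$ gives $w_n\le Ce^{-sm}+C3^m/\sqrt n$. With $m=\lfloor\frac14\log_3n\rfloor$, this is at most $Cn^{-\beta}$ for some $\beta>0$. Hence $\kappa(\mu)<3/4$.

Suppose in addition that $\rho(\mu)\ge1$. The Taylor series $\sum_jb_jz^j$ of $\mu$ may diverge at $\pm1$, so we use Euler summation. The link is holomorphic on the union $\Omega$ of the open unit disc and a convex neighborhood of $[-1,1]$. Let $u(\zeta)=\zeta/(2-\zeta)$. For $|\zeta|\le1$ we have $|u(\zeta)|<1$, except that $u(1)=1$. By compactness, there is $s>0$ such that
\[
\{z\,u(\zeta):\ z\in[-1,1],\ |\zeta|\le e^s\}
\]
is a compact subset of $\Omega$. Let $P_m(z)$ be the degree-$m$ Taylor polynomial of $\zeta\mapsto\mu(z\,u(\zeta))$, evaluated at $\zeta=1$. Cauchy's estimates give $\|\mu-P_m\|_\infty\le Ce^{-sm}$. The Taylor coefficients of $u^j$ are nonnegative, sum to one, and vanish below degree $j$. Therefore $P_m(z)=\sum_{j\le m}q_{j,m}b_jz^j$ with $q_{j,m}\in[0,1]$, and $|P_m|_1\le\sum_{j\le m}|b_j|\le e^{o(m)}$. Taking $m=\lceil(\log n)/s\rceil$ yields $w_n\le n^{-1/2+o(1)}$. Hence $\kappa(\mu)\le2/3$.

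\paragraph{Lower bounds.} We need some standard facts on spherical harmonics \citep[Chapter~2]{AH12}. Let $d\ge3$, and let $\tau$ be the uniform distribution on the unit sphere of $\real^d$. The harmonics of degree $k$ form a space of dimension
\[
N_{k,d}=\binom{k+d-2}{k}+\binom{k+d-3}{k-1},\qquad N_{0,d}=1.
\]
Every $L_2(\tau)$-orthonormal basis $(Y_j)$ of this space satisfies $\sum_jY_j(x)^2=N_{k,d}$. One coordinate of a uniform point has density $\omega_d(z)=c_d(1-z^2)^{(d-3)/2}$, where $c_d\ge1/2$. Let $G_{k,d}$ be the orthogonal polynomials for $\omega_d$, normalized by $G_{k,d}(1)=1$. They satisfy $\|G_{k,d}\|_\infty=1$ and $\int G_{k,d}^2\,\omega_d=1/N_{k,d}$. With $\lambda_{k,d}=\int\mu\,G_{k,d}\,\omega_d$, the Funk--Hecke formula states that
\begin{equation}\label{eq:funk}
\int\mu(\ip x\theta)\,Y(\theta)\,d\tau(\theta)=\lambda_{k,d}\,Y(x)
\end{equation}
for every harmonic $Y$ of degree $k$ and every unit vector $x$.

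Our construction hides a random harmonic in the \emph{density} of the parameters. By \eqref{eq:funk}, it reappears in the mean loss.

\begin{lemma}\label{lem:sphere}
Let $d\ge3$, $k\ge1$, $H=4\sqrt{d\log(8k)}$ and $v=\min_z\mu(z)(1-\mu(z))$. Then
\[
\Rn(2,d,T)\ge\frac14\min\Bigl\{\frac{|\lambda_{k,d}|\,T}{H},\ \sqrt{\frac{vN_{k,d}T}{32}}\Bigr\}.
\]
\end{lemma}
\begin{proof}
Write $N=N_{k,d}$ and $\lambda=\lambda_{k,d}$, and assume $\lambda\ne0$. Let $\Dw=\tau$ and $\Delta=\min\{|\lambda|/H,\sqrt{vN/(32T)}\}$. For uniform $\xi\in\{\pm1\}^N$, set $g_\xi=N^{-1/2}\sum_j\xi_jY_j$. This function has mean zero and $L_2(\tau)$ norm one. At each $x$, it is a sum of random signs whose squared coefficients add up to one. In particular $\E\|g_\xi\|_{L_1(\tau)}\ge1/\sqrt3$.

Call $\xi$ \emph{good} if $\|g_\xi\|_\infty\le H$. On each great circle, $g_\xi$ is a trigonometric polynomial of degree at most $k$, so Bernstein's inequality bounds its derivative by $k\|g_\xi\|_\infty$. Thus $\|g_\xi\|_\infty$ is at most twice the maximum of $|g_\xi|$ on a net of geodesic radius $1/(2k)$. There is such a net with at most $(1+2\pi k)^d\le(8k)^d$ points. By Hoeffding's inequality, $\xi$ fails to be good with probability at most $2(8k)^de^{-H^2/8}=2(8k)^{-d}\le1/32$.

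For good $\xi$, draw $\theta_{t,1}$ and $\theta_{t,2}$ independently in every round, with densities $1+(\Delta/\lambda)g_\xi$ and $1-(\Delta/\lambda)g_\xi$ with respect to $\tau$. By \eqref{eq:funk}, the two mean losses at $x$ are $\lambda_{0,d}\pm\Delta g_\xi(x)$. For other $\xi$, use the \emph{null environment}, in which both parameters are drawn from $\tau$. Put
\[
\bar u(x)=\frac1T\sum_{t=1}^T\bigl(p_t(2|x)-p_t(1|x)\bigr)\in[-1,1],\qquad Z=\int\bar u\,g_\xi\,d\tau.
\]
For good $\xi$, the regret equals $\Delta T\,\E[\|g_\xi\|_{L_1(\tau)}-Z\mid\xi]$. For every $\xi$, the expression inside this expectation is at most $2$.

Let $\mathbb P$ be the joint law of $\xi$ and the learner's history. Let $\mathbb Q$ be their joint law when the null environment is used regardless of $\xi$. The divergence of a Bernoulli law with mean $a$ from one with mean $b$ is at most $(a-b)^2/(b(1-b))$. Since $\lambda_{0,d}$ lies in the range of $\mu$, the chain rule gives $\KL(\mathbb P\|\mathbb Q)\le T\Delta^2/v\le N/32$. Under $\mathbb Q$, the function $\bar u$ is independent of $\xi$, and Bessel's inequality gives $\E_{\mathbb Q}e^{sZ}\le e^{s^2/(2N)}$ for all $s$. The Donsker--Varadhan inequality, used as in \citet{RZ16}, now yields
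\[
\E_{\mathbb P}Z\le\inf_{s>0}\Bigl(\frac{\KL(\mathbb P\|\mathbb Q)}{s}+\frac{s}{2N}\Bigr)\le\frac14.
\]
The regret averaged over $\xi$ is therefore at least $\Delta T\bigl(\frac1{\sqrt3}-\frac14-\frac2{32}\bigr)\ge\Delta T/4$.
\end{proof}

We do not estimate the numbers $\lambda_{k,d}$ directly. Instead we read Lemma~\ref{lem:sphere} backwards. Say that $\mu$ has \emph{decay} $\beta>0$ if there is $C$ such that
\begin{equation}\label{eq:decay}
|\lambda_{k,d}|\le Cd^C\,N_{k,d}^{-1/2-\beta}\qquad\text{for all }k\ge0,\ d\ge3.
\end{equation}

\begin{lemma}\label{lem:decay}
If $\beta>0$ and $\kappa(\mu)<\kappa_\beta$, then $\mu$ has decay $\beta$.
\end{lemma}
\begin{proof}
Choose $\beta'>\beta$ such that $\kappa'=\kappa_{\beta'}$ still exceeds $\kappa(\mu)$. Then $\Rn(2,d,T)\le Cd^CT^{\kappa'}$. The cases $k=0$ and $\lambda_{k,d}=0$ of \eqref{eq:decay} are trivial. Otherwise put $N=N_{k,d}$, $\Delta=|\lambda_{k,d}|/H\le1$ and $T=\lceil N/\Delta^2\rceil$. Lemma~\ref{lem:sphere} gives
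\[
cN/\Delta\le Cd^C(2N/\Delta^2)^{\kappa'}.
\]
Since $\kappa'>1/2$ and $(1-\kappa')/(2\kappa'-1)=1/2+\beta'$, this rearranges to $\Delta\le Cd^CN^{-1/2-\beta'}$. Finally, $N\ge k$ implies $H\le C\sqrt d\,N^{\beta'-\beta}$.
\end{proof}

The key step is that \eqref{eq:decay}, holding in all dimensions at once, forces analytic continuation. The proof is in Appendix~\ref{app:analytic}.

\begin{lemma}\label{lem:analytic}
Let $\mu$ be a link.
\begin{enumerate}
\item[(i)] If $\mu$ has decay $\beta$ for some $\beta>1/2$, then $\mu$ is a polynomial.
\item[(ii)] If $\mu$ has decay $\beta>0$, then $\rho(\mu)\ge\min\{1/2,\beta/8\}$.
\item[(iii)] If $\mu$ has decay $\beta$ for every $\beta\in(0,1/2)$, then $\rho(\mu)\ge1$.
\end{enumerate}
\end{lemma}

We can now finish the proof. A link is not constant, so $\lambda_{k,3}\ne0$ for some $k\ge1$, and Lemma~\ref{lem:sphere} gives $\kappa(\mu)\ge1/2$. Lemmas~\ref{lem:decay} and~\ref{lem:analytic} give the implications
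\[
\kappa(\mu)<\tfrac23\ \Rightarrow\ \mu\text{ is a polynomial},\qquad
\kappa(\mu)\le\tfrac23\ \Rightarrow\ \rho(\mu)\ge1,\qquad
\kappa(\mu)<\tfrac34\ \Rightarrow\ \rho(\mu)>0.
\]
The first two provide all remaining lower bounds except (c). For (c), suppose that $\mu$ is not analytic at $z_0\in(-1,1)$. Then $\tilde\mu(z)=\mu(z_0+(1-|z_0|)z)$ is a link with $\rho(\tilde\mu)=0$, so $\kappa(\tilde\mu)=3/4$. The maps
\[
x\mapsto\bigl(\sqrt{1-|z_0|}\,x,\ \sqrt{|z_0|}\bigr),\qquad
\theta\mapsto\bigl(\sqrt{1-|z_0|}\,\theta,\ \sgn(z_0)\sqrt{|z_0|}\bigr)
\]
turn each instance for $\tilde\mu$ in dimension $d$ into an instance for $\mu$ in dimension $d+1$. Hence $\kappa(\mu)\ge3/4$.\qed

\subsection{Proof of Corollary~\ref{cor:logistic}}
The link is analytic, is not a polynomial, and has $\rho(\mu)=\pi/S$. By Theorem~\ref{thm:exponent}, only the displayed bounds remain.

The lower bound is trivial for $S\le2\pi$. For $S>2\pi$, Lemma~\ref{lem:analytic}(ii) rules out decay $\beta$ for every $\beta>8\pi/S$. Lemma~\ref{lem:decay} then gives $\kappa(\mu)\ge\kappa_\beta\ge3/4-\beta/4$ for all such $\beta$.

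For the upper bound, we use the classical Fourier integral
\[
\mu(z)=\frac12+\frac12\tanh\frac{Sz}2=\frac12+\int_0^\infty\frac{\sin(Syz)}{\sinh(\pi y)}\,dy.
\]
Let $P$ be obtained by cutting the integral at $y=y_0\ge1$. Then $\|\mu-P\|_\infty\le Ce^{-\pi y_0}$, and since $S>\pi$,
\[
|P|_1\le\frac12+\int_0^{y_0}\frac{\sinh(Sy)}{\sinh(\pi y)}\,dy\le Ce^{(S-\pi)y_0}.
\]
With $y_0=1+(\log n)/(2S)$, Lemma~\ref{lem:series} gives $w_n\le Cn^{-\pi/(2S)}$. Lemma~\ref{lem:width} concludes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:score}}\label{sec:score}
\paragraph{Upper bound.} If $T<K^2d$, the minimum equals $T$ and there is nothing to prove. Otherwise, take a $1/T$-net of $\Theta$ in the seminorm $\sup_{x\in\mathcal X}|\ip x\theta|$. Let $\Cw$ consist of all averages of $n$ functions $\mu_\theta$ with $\theta$ in the net, so that $\log|\Cw|\le nd\log(3T)$. Let $\hat f_a$ be the average of $\mu_\theta$ over $n$ independent draws from $\nu_a$. Hoeffding's maximal inequality gives $\E\max_a|f_{\nu_a}(x)-\hat f_a(x)|\le\sqrt{\log(2K)/(2n)}$ for each $x$. Integrate over $x$, fix a realization that does at least as well as the expectation, and round it to the net. Lemma~\ref{lem:cover} gives
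\[
R_T\le T\sqrt{2\log(2K)/n}+C+K\sqrt{2Tnd\log(3T)}.
\]
The choice $n=\lceil\sqrt{T/d}/K\rceil$ proves the claim.

\paragraph{Lower bound.} We embed far more than $d$ independent bandit problems in dimension $d$. Each context reads $k$ random signs from the parameter, and only their product is biased.

For $b\in[-1,1]$, let $Q_b$ be the distribution on $\{\pm1\}^k$ with mass function $2^{-k}(1+b\prod_js_j)$. If $h>0$ and $|z_0|+kh\le1$, then
\begin{equation}\label{eq:parity}
\E_{s\sim Q_b}\,\mu\Bigl(z_0+h\sum_js_j\Bigr)=\bar\mu+\alpha b,
\end{equation}
where $\bar\mu$ does not depend on $b$, and $2^k\alpha$ is the $k$th central difference of $\mu$ at $z_0$ with step $2h$. A continuous function on an interval whose $k$th differences all vanish is a polynomial of degree less than $k$. So for each $k$ we may fix $z_0$ and $h$, depending only on $\mu$ and $k$, with $\alpha\ne0$.

The following lemma lets us prescribe $m^k$ biases with only $km$ signs. It is proved in Appendix~\ref{app:plant}.

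\begin{lemma}\label{lem:plant}
Let $k\ge2$, and let $b:[m]^k\to\real$ satisfy $\sum_{i_2,\dots,i_k}b(i_1,\dots,i_k)^2\le3^{-k}$ for every $i_1$. There is a random array $s\in\{\pm1\}^{k\times m}$ such that $(s_{1,i_1},\dots,s_{k,i_k})\sim Q_{b(i)}$ for every $i\in[m]^k$.
\end{lemma}

Set $k=q+2$ and
\[
m=\Bigl\lfloor\frac{d-1}{k}\Bigr\rfloor,\quad n=\bigl\lceil\sqrt{T/m}\bigr\rceil,\quad N=mn,\quad L=\Bigl\lceil\frac{2n}K\Bigr\rceil,\quad\delta=\min\Bigl\{\frac1{\sqrt{3^kL}},\frac14\sqrt{\frac{KN}T}\Bigr\}.
\]
For large $d$ we have $n\le T\le d^q\le m^{k-1}$, so we can fix $J\subseteq[m]^{k-1}$ of size $n$. Let $\Dw$ be uniform on the $N$ vectors
\[
x_i=(e_{i_1},\dots,e_{i_k},1),\qquad i\in[m]\times J,
\]
padded with zeros, where $e_1,\dots,e_m$ is the standard basis of $\real^m$. A sign array $s$ defines the parameter $\theta=(hs,z_0)\in\Theta$, whose score at $x_i$ is $z_0+h\sum_js_{j,i_j}$. We call the $n$ indices with a common value of $i_1$ a \emph{slice}.

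Give each index $i$ an independent uniform label $y(i)\in[K]$. Set $b_a(i)=-\sgn(\alpha)\delta$ if $y(i)=a$ and at most $L$ indices in the slice of $i$ have label $a$. Set $b_a(i)=0$ for all other $i\in[m]^k$. Since $L\delta^2\le3^{-k}$, Lemma~\ref{lem:plant} applies to each $b_a$. We use its array to draw $\theta_{t,a}$, independently for all $t$ and $a$. The feedback from action $a$ at $x_i$ is then a function of a fresh sample from $Q_{b_a(i)}$. By \eqref{eq:parity}, the action $y(i)$ is optimal at $x_i$.

Fix $i$ and condition on all other labels. Let $F$ be the set of actions that label fewer than $L$ other indices in the slice of $i$. At most $(n-1)/L<K/2$ actions lie outside $F$, so $|F|>K/2$, and in particular $|F|\ge2$. Let $\mathbb P_0$ be the law of the history when $i$ is left unlabeled, and let $\mathbb P_a$ be its law when $y(i)=a$. For $a\in F$, the biases in these two environments differ only in the entry $b_a(i)$. Under $\mathbb P_a$, action $a$ beats all others at $x_i$ by $|\alpha|\delta$.

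We have $\KL(Q_0\|Q_{\pm\delta})=-\frac12\log(1-\delta^2)\le\delta^2$, and $x_i$ appears $T/N$ times in expectation. The chain rule therefore gives $\sum_{a\in F}\KL(\mathbb P_0\|\mathbb P_a)\le\delta^2T/N$. As in \citet{ACFS02}, Pinsker's and Jensen's inequalities show that, for every $t$,
\[
\frac1{|F|}\sum_{a\in F}\E_a\,p_t(a|x_i)\le\frac1{|F|}+\sqrt{\frac{\delta^2T}{2N|F|}}\le\frac34.
\]
The label $y(i)$ falls in $F$ with probability at least $1/2$. Averaged over the labels, each context thus contributes at least $|\alpha|\delta/(8N)$ to the regret in each round. So some labeling has $R_T\ge|\alpha|\delta T/8$.

It remains to bound $\delta$. We have $\sqrt{KN/T}\ge\sqrt K(m/T)^{1/4}$. If $L>1$, then $n>K/2\ge1$, and so $L\le4n/K\le8\sqrt{T/m}/K$. Together with $m\ge cd$, this gives $\delta\ge c\min\{1,\sqrt K(d/T)^{1/4}\}$.\qed

\section{Discussion}\label{sec:disc}
Changing parameters and a logistic link are each compatible with $\sqrt T$ regret, but their combination is not. Within generalized linear models, a guarantee of the form $\poly(K,d)\sqrt T$, up to logarithms, extends to polynomial links and no further. The obstruction needs no adaptive adversary. It already appears when every round brings a new user with a random parameter vector, as in mixed logit models.

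The requirement of polynomial dependence on $d$ matters. For an analytic link, Chebyshev truncation at degree $O(\log T)$ and Lemma~\ref{lem:cover} give regret $K\sqrt T(\log T)^{O(d)}$ in both models. This is why Theorem~\ref{thm:score} must let $d$ grow with $T$. The benchmark also matters. Against linear classifiers alone, \textsc{Exp4} on a cover has regret of order $\sqrt T$, up to logarithms, for any bounded losses. Appendix~\ref{app:comp} shows that in the bounded-score model this weaker guarantee has no polynomial-time version for a non-polynomial link, unless noisy sparse parities are easy.

Several questions remain. In case (b) of Theorem~\ref{thm:exponent} we have not found the exact exponent, even for the logistic link with $S>\pi$. It would be enough to know that the worst-case widths $w_n$ decay no more slowly than they do on spheres. For links that are singular only at $\pm1$, our classification is incomplete. We also do not know how Theorem~\ref{thm:exponent} changes when the score is observed without noise. Finally, our upper bounds use exponentially large policy classes, and it is open whether the exponent $2/3$ can be reached in polynomial time.

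\appendix

\section{Proof of Lemma~\ref{lem:analytic}}\label{app:analytic}
The argument follows the pattern of Bernstein's converse theorem for polynomial approximation \citep[Theorem~8.3]{Tre13}, except that the dimension grows together with the degree. We begin with three tools.

First, $\mu=\sum_k\lambda_{k,d}N_{k,d}G_{k,d}$ in $L_2(\omega_d)$. Let $P_{n,d}$ be the partial sum over $k\le n$. The numbers $N_{k,d}$ are nondecreasing in both indices, and $N_{k,d}\ge k^{d-2}/(d-2)!$. Given $\epsilon>0$, fix $d_0$ with $(d_0-2)\epsilon>1$. For all $d\ge d_0$ and all $n$,
\begin{equation}\label{eq:tail}
\sum_{k>n}N_{k,d}^{-2\epsilon}\le N_{n,d}^{-\epsilon}\sum_{k\ge1}N_{k,d_0}^{-\epsilon}\le CN_{n,d}^{-\epsilon}.
\end{equation}

Second, let $U$ be a coordinate of a uniform point on the unit sphere of $\real^{d-1}$. It satisfies $\mathbb P(|U|>u)\le2e^{-(d-1)u^2/2}$. Laplace's integral representation \citep[Chapter~2]{AH12} reads
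\begin{equation}\label{eq:laplace}
G_{k,d}(z)=\E\bigl(z+i\sqrt{1-z^2}\,U\bigr)^k.
\end{equation}
The odd moments of $U$ vanish, so this is an identity of polynomials and holds for all complex $z$.

Third, \eqref{eq:laplace} implies $|G_{k,d}(z)|\le(|z|+\sqrt{1+|z|^2})^k\le e^{k|z|}$. The polynomials $\sqrt{k+1/2}\,G_{k,3}$ are orthonormal in $L_2[-1,1]$. Expanding in them and applying Cauchy--Schwarz, we see that every polynomial $F$ of degree at most $m$ satisfies
\begin{equation}\label{eq:growth}
|F(z)|\le(m+1)\,e^{m|z|}\,\|F\|_{L_2[-1,1]}\qquad(z\in\mathbb C).
\end{equation}

\paragraph{Part (i).} Let $2\epsilon=\beta-1/2$. By \eqref{eq:decay}, $|\lambda_{k,d}|N_{k,d}\le Cd^CN_{k,d}^{-2\epsilon}$. By \eqref{eq:tail}, for large $d$ the expansion converges uniformly on $[-1,1]$, necessarily to $\mu$, and
\[
\|\mu-P_{n,d}\|_\infty\le Cd^CN_{n,d}^{-\epsilon},
\]
with $C$ independent of $n$. Fix $n>C/\epsilon$. Since $N_{n,d}\ge(d-1)^n/n!$, the right-hand side tends to zero as $d\to\infty$. So $\mu$ is a uniform limit of polynomials of degree at most $n$, and is itself such a polynomial.

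\paragraph{Part (ii).} Fix an integer $M\ge1$ and set
\[
d_n=4Mn+3,\qquad P_n=P_{n,d_n},\qquad D_n=P_n-P_{n-1},\qquad W_n(z)=(1-z^2)^{Mn}.
\]
Then $\omega_{d_n}\ge W_n^2/2$ and $N_{n,d_n}\ge\binom{5n}{n}\ge4^n$. Parseval's identity, \eqref{eq:decay} and \eqref{eq:tail} give, for large $n$,
\begin{equation}\label{eq:weighted}
\|(\mu-P_n)W_n\|_{L_2[-1,1]}^2\le2\sum_{k>n}\lambda_{k,d_n}^2N_{k,d_n}\le Cn^C4^{-\beta n}.
\end{equation}
Since $0\le W_n\le W_{n-1}$ on $[-1,1]$, it follows that $\|D_nW_n\|_{L_2[-1,1]}\le Cn^C2^{-\beta n}$. The polynomial $D_nW_n$ has degree at most $(2M+1)n$. Moreover, $|W_n(z)|\ge(1-|z|^2)^{Mn}\ge e^{-Mn|z|}$ for complex $|z|\le1/2$. Put $r_0=\min\{1/2,\beta/(8M)\}$. By \eqref{eq:growth},
\begin{equation}\label{eq:small}
\max_{|z|\le r_0}|D_n(z)|\le Cn^Ce^{(3M+1)nr_0}\,2^{-\beta n}\le Cn^Ce^{-(\log2-1/2)\beta n}.
\end{equation}
Hence $P_n$ converges uniformly on $\{|z|\le r_0\}$, and the limit is holomorphic in the interior. By \eqref{eq:weighted},
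\[
\|\mu-P_n\|_{L_2[-r_0,r_0]}\le Cn^Ce^{\beta n/8}2^{-\beta n}\to0,
\]
so the limit equals $\mu$ on $[-r_0,r_0]$. Taking $M=1$ proves (ii).

\paragraph{Part (iii).} Fix $r\in(1/2,1)$, let $u=(1-r)/2$, and choose an integer $M\ge(\log3)/(2u^2)$. Define $d_n,P_n,D_n$ as above. They do not depend on $\beta$.

For $|z|\le r$, the base of the power in \eqref{eq:laplace} has modulus at most $r+\sqrt2|U|$. This is at most $1$ when $|U|\le u$, and is always at most $3$. In dimension $d_n$ we have $\mathbb P(|U|>u)\le2e^{-2Mnu^2}\le2\cdot3^{-n}$. Therefore $|G_{k,d_n}(z)|\le3$ for all $k\le n$ and $|z|\le r$. Using \eqref{eq:decay} and $N_{n,d_n}\le2^{n+d_n}$, we obtain for every $\beta\in(0,1/2)$
\[
\max_{|z|\le r}|P_n(z)|\le3\sum_{k\le n}|\lambda_{k,d_n}|N_{k,d_n}\le Cn^C\,2^{(1/2-\beta)(n+d_n)},
\]
where $C$ may depend on $\beta$. Since $d_n=O(n)$ and $\beta$ can be arbitrarily close to $1/2$, this shows that $\max_{|z|\le r}|D_n(z)|\le e^{o(n)}$.

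On the other hand, \eqref{eq:small} with $\beta=1/4$ shows that $D_n$ decays geometrically on a fixed disc of radius $r_0<r$. For each $r'\in(r_0,r)$, Hadamard's three-circle theorem provides $\vartheta\in(0,1)$ such that
\[
\max_{|z|\le r'}|D_n|\le\Bigl(\max_{|z|\le r_0}|D_n|\Bigr)^{\vartheta}\Bigl(\max_{|z|\le r}|D_n|\Bigr)^{1-\vartheta}\le e^{-cn+o(n)}.
\]
So $P_n$ converges locally uniformly on $\{|z|<r\}$. The limit is holomorphic and, by part (ii), agrees with $\mu$ near $0$. Letting $r\to1$ gives $\rho(\mu)\ge1$.\qed

\section{Proof of Lemma~\ref{lem:plant}}\label{app:plant}
The lemma is a dual form of the mixed-norm inequality of \citet{Lit30}, in its multilinear version. Draw rows $2,\dots,k$ of $s$ uniformly. For $i'=(i_2,\dots,i_k)$, let $\chi_{i'}=\prod_{j\ge2}s_{j,i_j}$. For all real coefficients $\gamma_{i'}$,
\begin{equation}\label{eq:chaos}
\E\Bigl|\sum_{i'}\gamma_{i'}\chi_{i'}\Bigr|\ge3^{-(k-1)/2}\|\gamma\|_2.
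\end{equation}
Indeed, write the sum as $\sum_ls_{k,l}Z_l$, where the $Z_l$ depend only on the other rows. Khintchine's and Jensen's inequalities give
\[
\E\Bigl|\sum_ls_{k,l}Z_l\Bigr|\ge\frac1{\sqrt3}\,\E\Bigl(\sum_lZ_l^2\Bigr)^{1/2}\ge\frac1{\sqrt3}\Bigl(\sum_l(\E|Z_l|)^2\Bigr)^{1/2},
\]
and \eqref{eq:chaos} follows by induction on the number of rows.

Fix $i_1$. By \eqref{eq:chaos}, Cauchy--Schwarz and the assumption on $b$, the linear functional
\[
\sum_{i'}\gamma_{i'}\chi_{i'}\ \mapsto\ \sum_{i'}\gamma_{i'}\,b(i_1,i')
\]
has norm at most one on a subspace of $L_1$. The Hahn--Banach theorem yields a function $F_{i_1}$ of rows $2,\dots,k$ with $|F_{i_1}|\le1$ and $\E[F_{i_1}\chi_{i'}]=b(i_1,i')$ for all $i'$. Given these rows, draw each sign $s_{1,i_1}$ with mean $F_{i_1}$. Then $\E\prod_js_{j,i_j}=b(i)$ for every $i$.

Finally, draw $\zeta\sim Q_1$ independently and multiply row $j$ by $\zeta_j$. The full product $\prod_js_{j,i_j}$ is unchanged, because $\prod_j\zeta_j=1$. The product over any nonempty proper subset of the rows now has mean zero. These moments determine the law of the $k$ signs, and they are the moments of $Q_{b(i)}$.\qed

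\section{Competing with linear classifiers in polynomial time}\label{app:comp}
For linear losses, the best policy has the form $x\mapsto\arg\min_a\ip{x}{\theta_a}$, and \citet{NO20} compete with it in polynomial time. One might hope to keep at least this guarantee under a link function. The following reduction gives evidence that this is impossible.

In the \emph{noisy $k$-sparse parity problem}, we receive independent pairs $(x_t,y_t)$ with $x_t$ uniform on $\{\pm1\}^d$. Either the $y_t$ are independent uniform signs, or $y_t=\eta_t\prod_{j\in J}x_{t,j}$ for an unknown set $J$ of size $k$ and independent signs $\eta_t$ of mean $1/2$. The task is to decide which, with success probability $2/3$. The best known algorithms take time $d^{\Omega(k)}$; see \citet{Val15}. The use of parities against agnostic learners of halfspaces is due to \citet{KKMS08}. Here we need to realize them by generalized linear losses chosen before the context.

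\begin{proposition}
Let $\mu$ be a non-polynomial link, and consider the bounded-score model with $K=2$. Suppose that a learner with sampling access to $\Dw$ runs in time $\poly(d,T)$ and has expected regret at most $Cd^CT^{1-c}$ against every linear classifier. Then there is an exponent $C'$ such that, for every $k$, noisy $k$-sparse parity can be solved in time $O_k(d^{C'})$.
\end{proposition}
\begin{proof}
Take $z_0$, $h$ and $\alpha\ne0$ as in \eqref{eq:parity}. By continuity, $z_0$ and $h$ can be taken rational. Name the actions $a=\pm1$, and use the contexts $(x_t,1)$. Consider the environment that draws $\eta_t$ and then, for each $a$, draws $(s_j)_{j\in J}\sim Q_{a\eta_t}$ and sets $\theta_{t,a}=(hs,z_0)$, with $s_j=0$ outside $J$. These parameters are independent of $x_t$.

Given $x_t$ and $\eta_t$, the vector $(s_jx_{t,j})_{j\in J}$ has law $Q_{ay_t}$. We can therefore simulate the score from $y_t$ without knowing $J$, and the expected loss is $\bar\mu+\alpha ay_t$. Consider the linear classifier that plays $-\sgn(\alpha)$ if $\sum_{j\in J}x_j>k-1$ and $\sgn(\alpha)$ otherwise. Its expected loss is $\bar\mu-|\alpha|2^{-k}$ per round.

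Run the learner in the simulation, and let $Z=-\sgn(\alpha)\frac1T\sum_tA_ty_t\in[-1,1]$. For parity labels, the regret bound gives
\[
\E Z\ge2^{-k}-C(d+1)^CT^{-c}/|\alpha|\ge2^{-k-1}
\]
for a suitable $T=O_k(d^{C/c})$. For uniform labels, $\E Z=0$, because $A_t$ is chosen before $y_t$ is used. Averaging $Z$ over $O(4^k)$ independent runs distinguishes the two cases.
\end{proof}

\end{document}
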